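# A Square-Root Lower Bound for Cache-Assisted Multicast Scheduling with Poisson-Averaged Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies reactive multicast to wireless cache nodes in the model of Lv, Huang and Wang, where a file receives a Poisson number of requests with mean $\Lambda$. Their design replaces the cost-to-go function by a Poisson average of fixed-stage value functions and schedules greedily against it. We determine the loss of this step when the fixed-stage value functions are exact. First, we find the worst-case ratio of the true cost-to-go to the average for every $\Lambda$. It is $1+(1+o(1))/\sqrt{2\pi\Lambda}$. Second, despite this accuracy, the greedy policy can cost $\Omega(\sqrt\Lambda)$ times the optimum, and $\Omega(\sqrt\Lambda/(k+1))$ times the optimum after $k$ further rounds of exact value iteration. The networks that show this have independent, link-dependent shadowing and widely spread link gains. Third, we prove a matching upper bound when a fixed fraction of the requests comes from outside all cache regions. In contrast, a policy that fixes its stage number at the first request is within a factor $1+\Lambda^{-1/2}$ of optimal in every network.

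## I. Introduction

A base station (BS) can fill wireless cache nodes with the same multicasts that serve its users. A stronger multicast reaches more nodes, and whether it pays off depends on the number of requests still to come. When the file has a finite lifetime, this number is random.

Lv, Huang and Wang [1] treat the resulting dynamic program in two steps. They first replace its cost-to-go function by a Poisson average of value functions of Markov decision processes (MDPs) with fixed stage numbers. They then approximate those value functions linearly. Their error bounds, and their refinement by one round of value iteration, concern the second step. We ask how good the scheduler becomes if the second step is made perfect.

### A. Related Works

The greedy policy for the Poisson average was stated to be optimal in [2, Lemma 2]. In [1, Lemma 2] the average is shown to be a lower bound, and the policy [1, (15)] is described as suboptimal. The sequel [3] calls this step heuristic, and instead weights each stage by the probability that it occurs. To our knowledge, the worst-case loss has not been quantified for either the bound or the policy.

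The average is an information relaxation [4] in which only the request number is revealed. Acting greedily on such a relaxation is the idea behind QMDP [5] and hindsight optimization [6]. Rules of this kind can postpone decisions because they expect information that never arrives [7]. Their loss can be bounded by summing one-step anticipation gaps [8], and our upper bound uses that idea.

Those observations do not settle the present case. Here the hidden quantity is a single, sharply concentrated number, the channels are independent, and caches only fill up.

Random horizons have also been studied for prophet inequalities [9], [10], where the benchmark knows the future rewards too. Our first theorem is close in spirit to the Poisson concavity ratio of [11], and its extremal network is a ski-rental instance [12].

### B. Our Contributions

- We find the exact worst-case ratio in [1, Lemma 2] for every lifetime. We also give a policy, built from the same fixed-stage MDPs, that stays within this ratio of the optimum (Theorem 1).
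- We construct networks on which the policy [1, (15)] loses a factor $\Omega(\sqrt\Lambda)$. With $k$ rounds of exact value iteration, the worst-case loss is still $\Omega(\sqrt\Lambda/(k+1))$ (Theorem 2). The construction chooses the shadowing law of each link.
- We show that this order is attained when a fixed fraction of the requests is uncovered (Theorem 3). In that class, order $\sqrt\Lambda$ rounds are necessary and sufficient for a bounded worst-case ratio.

## II. System Model

### A. Network Model

A cell contains one BS and $N_C$ cache nodes with disjoint service regions $1,\dots,N_C$. Region $0$ is the uncovered part of the cell. We consider reactive multicast only. The value functions of [1] are then sums over files and segments, so we treat a single segment.

Time is scaled so that requests form a unit-rate Poisson process on a lifetime of length $\Lambda$. A request comes from region $L$, with $p_i=\Pr(L=i)$.

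The cache state $S$ is the set of nodes that are still empty. The initial state $S_0$ contains all nodes. A request is a *miss* if $L\in S\cup\{0\}$, and the BS must then transmit. Otherwise it is a *hit*, and the BS is silent. As in [1, Sec. IV], every node that can decode a multicast stores the segment.

### B. Downlink Physical Layer Model

Let $\gamma$ be a receiver's large-scale gain, normalized by its noise and interference power. In [1] a symbol sent with power $P\le P_B$ costs $P+w$, where $w>0$. The least cost of delivering the $R$ bits of the segment is
$$
\psi(\gamma)=\min_{0<P\le P_B}\frac{(P+w)R}{\alpha\,\mathbb E\log_2(1+\gamma P\zeta)},
$$
where $\alpha$ is the space-time code rate and $\zeta$ is the normalized small-scale fading gain. The minimizing multicast is decoded exactly by the receivers with gain at least $\gamma$.

The function $\psi$ is a decreasing bijection of $(0,\infty)$. We may therefore describe the user by a threshold $X_0=\psi(\gamma_0)$ and node $i$ by a threshold $X_i=\psi(\gamma_i)$.

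A *network* is a law of $(L,X_0,X_1,\dots,X_{N_C})$ under which $(L,X_0),X_1,\dots,X_{N_C}$ are independent and $\mathbb EX_0<\infty$. This vector is drawn afresh at each request, independently of the arrival times, and the BS observes it.

**Definition 1 (Reactive Multicast Policy).** At each request a policy uses the history and the remaining lifetime to choose a *level* $y$. It must choose $y\ge X_0$ at a miss and $y=0$ at a hit. It pays $y$, and the state becomes
$$S^y=\{i\in S:X_i>y\}.$$
The smallest allowed level is called *passive*. Any payment above it is a *surcharge*.

The mean passive cost of a request is
$$r(S)=\mathbb E\big[X_0\mathbf 1\{L\in S\cup\{0\}\}\big].$$
It cannot increase as nodes are filled.

## III. Finite-Horizon Approximation of the Cost-to-Go Function

### A. Dynamic Programming Formulation

Let $V_n(S)$ be the least expected cost of exactly $n$ requests. Thus
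$$V_0=0,\qquad V_{n+1}(S)=\mathbb E\min_y\{y+V_n(S^y)\}.$$
Since $r$ cannot increase along a trajectory, every policy for $n$ requests satisfies
$$
\mathbb E[\text{cost}]\ \ge\ \mathbb E\big[\text{total surcharge}+n\,r(\text{final state})\big].\tag{1}
$$

Let $W(S,\tau)$ be the optimal cost-to-go with remaining lifetime $\tau$. It satisfies $W=\mathcal TW$, where
$$
(\mathcal TU)(S,\tau)=\int_0^\tau e^{-(\tau-t)}\,\mathbb E\min_y\{y+U(S^y,t)\}\,dt .
$$
Write $N_\tau$ for a Poisson variable with mean $\tau$. The approximation of [1] and its refinements by value iteration are
$$
W_0(S,\tau)=\mathbb E\,V_{N_\tau}(S),\qquad W_{k+1}=\mathcal TW_k .
$$
By backward induction, $W_k$ is the optimal cost of a BS that is told the number of remaining requests after it has served the next $k$ requests. Earlier information cannot hurt, so
$$
W_0\le W_1\le W_2\le\cdots\le W.\tag{2}
$$

**Definition 2 (Depth-$k$ Policy).** A policy has depth $k$ if, at each request with remaining lifetime $\tau$, it chooses a minimizer of $y+U(S^y,\tau)$, where $U$ is a convex combination of $W_0,\dots,W_k$. The weights and the tie-breaking may depend on the history.

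Depth $0$ is the policy [1, (15)].

### B. Exact Worst-Case Error

Fix a starting state $S$. For $n\ge1$, let $\pi_n$ follow an optimal $n$-stage policy and be passive afterwards. Let $r_n$ be the expected value of $r$ just before the $n$-th request under $\pi_n$. Define
$$
\ell_n(x)=V_n(S)+(x-n)r_n,\qquad \phi(x)=\inf_{n\ge1}\ell_n(x),\qquad x\ge0 .
$$

**Lemma 1 (Supporting Lines).** For every integer $j\ge0$, the first $j$ requests cost at most $\ell_n(j)$ in expectation under $\pi_n$. The function $\phi$ is concave, nondecreasing and linear on $[0,1]$, and $\phi(j)=V_j(S)$. For $x\ge1$ the infimum is attained at $n=\lfloor x\rfloor$ or $n=\lceil x\rceil$.

*Proof.* See Appendix A.

**Algorithm 1 (Fixed Plan).** At the first request, let $t$ be the remaining lifetime. Choose $n$ with $\ell_n(1+t)=\phi(1+t)$. Run $\pi_n$, starting with this request, and ignore the time from then on.

**Theorem 1 (Error of the Poisson Average).** For $\tau>0$ let
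$$
\beta(\tau)=\max_{1\le b\le\tau+1}\frac{b-e^{\,b-1-\tau}}{\mathbb E\min\{N_\tau,b\}} .
$$
In every network, the expected cost $J(S,\tau)$ of Algorithm 1 satisfies
$$
W_0(S,\tau)\le W(S,\tau)\le J(S,\tau)\le\beta(\tau)\,W_0(S,\tau).
$$
For each $\tau$, some network with one cache node has $W=\beta(\tau)W_0$. Moreover,
$$
\beta(\tau)\le1+\min\{1,\tau^{-1/2}\},\qquad
\beta(\tau)=1+\frac{1+o(1)}{\sqrt{2\pi\tau}}\quad(\tau\to\infty).
$$

*Proof.* See Appendix A.

## IV. Lower Bound for Greedy Scheduling

Theorem 1 says that $W_0$ is asymptotically exact, uniformly over networks and states. This section shows that its greedy policy can nevertheless be far from optimal.

### A. Main Result

The average $W_0$ assumes that the request number is about to be revealed. It therefore credits any action that keeps several placement plans open. If the credit exceeds the cost of one more miss, the BS waits, and at the next request it is offered the credit again. This effect appears even without shadowing.

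**Proposition 1 (Loss without Shadowing).** For every $c_1<3/2$ there are networks with arbitrarily large $\Lambda$, $p_0=0$, $X_0\equiv1$ and deterministic $X_1,\dots,X_{N_C}$ on which every depth-$0$ policy costs at least $c_1W(S_0,\Lambda)$.

*Proof.* See Appendix B.

With shadowing the loss is unbounded.

**Theorem 2 (Square-Root Loss).** There is an absolute constant $c>0$ with the following property. For every $\Lambda\ge2$ and every integer $k\ge0$, there is a network with $p_0\ge2/5$ and $N_C=O(\Lambda\ln^3\Lambda)$ on which every depth-$k$ policy has expected cost at least
$$
c\,\frac{\sqrt\Lambda}{k+1}\;W(S_0,\Lambda).
$$
Each threshold in this network takes at most four values.

*Proof.* The network and two lemmas are given below. Appendix E completes the argument.

### B. Construction of the Network

Two fixed plans of the kind we need are nearly tied only during a time window of order $\sqrt\Lambda$. To prolong the tie, we add nodes that fill slowly by overhearing. Their filling shifts the break-even request number at the same rate as the lifetime runs out.

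Let $K$ be a large absolute constant, fixed in Appendix E. Put
$$
\kappa=k+1,\quad M=K\kappa\sqrt\Lambda,\quad \delta=M/\Lambda,\quad m=\lceil\Lambda\ln^3\Lambda\rceil,\quad \varepsilon=(\Lambda\ln\Lambda)^{-1/2}.
$$
Assume $\delta\le1/100$, since the other case will be trivial. Then $\Lambda\ge(100K)^2$, so a large $K$ also makes $\Lambda$ large. Constants in $O(\cdot)$ do not depend on $K$, $k$ or $\Lambda$.

On $I=[0.98,1.02]$ define
$$
g(u)=2+u-\tfrac5{12}ue^{u-1},\qquad a(u)=g(u)-ug'(u)=2+\tfrac5{12}u^2e^{u-1}.
$$
Here $g$ is strictly concave, $0<g'<1$, and $a$ is increasing with values in $(2,3)$. Define a nonincreasing, right-continuous function $F$ by
$$
F(v)=\begin{cases}1,&v<a(0.98),\\ g'(u),&v=a(u),\ u\in I,\\ g'(1.02),&a(1.02)<v<5,\\ 0,&v\ge5.\end{cases}
$$
The tangents of $g$ lie above $g$, and $g(u)\le2+u$. Hence
$$
v+uF(v)\ge g(u)\quad\text{for } v\ge2,\ u\in I,\qquad\text{with equality at }v=a(u).\tag{3}
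$$

The network is as follows.

| Region | Request probability | User threshold | Node threshold |
|---|---|---|---|
| Uncovered | $1/2-6\delta$ | $1/\Lambda$ | none |
| One *hot* node | $1/2$ | $2$ | $M$ |
| *Ladder* node $i=1,\dots,m$ | $\delta/m$ each | $1$ | $M\min\{v:F(v)\le(i-1)/m\}$ |
| $m$ *clock* nodes | $5\delta/m$ each | $1$ | random |

A clock node has threshold $2$, $M$, $2M$ or $5M$ with respective probabilities
$$\tfrac2\Lambda,\qquad \tfrac12-\tfrac2\Lambda,\qquad \tfrac16,\qquad \tfrac13 .$$
The fraction of ladder nodes with threshold above $vM$ lies in $[F(v),F(v)+1/m]$.

Suppose that the hot node, all ladder nodes and a fraction $z$ of the clock nodes are empty, and that $u\Lambda$ requests remain. Plan A makes two multicasts at level $M$. Plan B makes one at level $a(u)M$. In units of $M$, their nominal total costs are
$$
A(u)=2+u+\tfrac54zu,\qquad B(u)=g(u)+\tfrac53zu .
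$$
Consequently
$$
A(u)-B(u)=\tfrac5{12}u\,(e^{u-1}-z).\tag{4}
$$
Under passive service, $z$ is close to $e^{s-1}$ when the remaining lifetime is $s\Lambda$. The plans therefore stay nearly tied at $u=s$.

### C. Bounds on the Action Values

Consider a request that finds a fraction $z$ of the clock nodes empty. Call it *regular* if

- at most $4m/\Lambda$ clock nodes have threshold $2$;
- at least $(z/2-\varepsilon)m$ empty clock nodes have threshold above $M$;
- at least $(z/3-\varepsilon)m$ empty clock nodes have threshold above $2M$.

By the Chernoff and Hoeffding inequalities, for large $\Lambda$,
$$
\Pr(\text{irregular}\mid\text{past})\le e^{-2m/(3\Lambda)}+2e^{-2m\varepsilon^2}\le\Lambda^{-3}.\tag{5}
$$

Call a regular request *balanced* if the hot node and all ladder nodes are empty, the remaining lifetime is $\tau=s\Lambda$ with $s\in[0.99,1]$, and
$$|z-e^{s-1}|\le\Lambda^{-1/2}.$$
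In that case $z\in[0.98,1]$, and we write $\mu=\min\{A(s),B(s)\}$.

**Lemma 2 (Value of Committing).** At a balanced miss, every level $y\ge M$ satisfies
$$y+W_0(S^y,\tau)\ge M\mu-O(M\varepsilon+1).$$

*Proof.* See Appendix C.

**Lemma 3 (Value of Waiting).** At a balanced miss, the passive level $y$ satisfies
$$y+W_k(S^y,\tau)\le M\mu-K\kappa/250+O(\kappa).$$

*Proof.* See Appendix D.

**Remark 1 (Scope).** Theorem 2 concerns exact value functions. It does not bound the loss of the linear scheme [1, Algorithm 1]. It shows that driving the approximation error of that scheme to zero does not give a bounded ratio. Both constructions use cache links that are much weaker than the user links, and $c$ is very small. We make no claim about the scenario simulated in [1].

## V. A Matching Upper Bound

A smaller empty set gives the BS fewer chances to transmit, so comparing $V_n$ across states needs an argument. Uncovered users provide one.

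**Lemma 4 (Approximate Monotonicity).** If $p_0>0$ and $S'\subseteq S$, then $V_n(S')\le(1+1/p_0)V_n(S)$ for every $n$.

*Proof.* See Appendix F.

**Algorithm 2 (Cyclic Lookahead).** Divide the requests into consecutive blocks of $k+1$. Within each block, act greedily with respect to $W_k,W_{k-1},\dots,W_0$, in that order.

This is a depth-$k$ policy. For $k=0$ it is [1, (15)].

**Theorem 3 (Upper Bound).** In every network with $p_0>0$, Algorithm 2 has expected cost at most
$$
\left[1+\Big(1+\frac1{p_0}\Big)\Big(1+\frac{2\sqrt\Lambda}{k+1}\Big)\right]W(S_0,\Lambda).
$$

*Proof.* See Appendix F.

Every policy has ratio at least one, so Theorems 2 and 3 give the following.

**Corollary 1 (Tight Trade-off).** Uniformly in $\Lambda\ge2$ and $k\ge0$,
$$
\sup_{\text{networks with }p_0\ge2/5}\ \ \inf_{\text{depth-}k\text{ policies}}\ \frac{\mathbb E[\text{cost}]}{W(S_0,\Lambda)}
=\Theta\!\left(1+\frac{\sqrt\Lambda}{k+1}\right).
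$$

## VI. Conclusion

The Poisson average of [1] estimates the optimal cost with worst-case relative error of order $\Lambda^{-1/2}$. Scheduling greedily against it can nevertheless lose a factor of order $\sqrt\Lambda$. When $p_0\ge2/5$, this order is tight, and order $\sqrt\Lambda$ rounds of value iteration are necessary and sufficient to make the loss bounded. Fixing the stage number once avoids the loss in every network, although it still requires solving a fixed-stage MDP. We do not know whether the dependence on $p_0$ in Theorem 3 is necessary.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*1) Proof of Lemma 1.* Under $\pi_n$ the expected value of $r$ is nonincreasing in the request index. Each of the first $n$ requests therefore costs at least $r_n$ in expectation. Each later request is served passively and costs at most $r_n$. The first $n$ requests cost $V_n(S)$ in total, so the first $j$ cost at most $\ell_n(j)$.

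It follows that $\ell_n(j)\ge V_j(S)$, with equality when $j=n$. Hence $\phi(j)=V_j(S)$ for $j\ge1$.

As an infimum of nonnegative, nondecreasing affine functions, $\phi$ is nonnegative, nondecreasing and concave. Since $V_1(S)=r_1=r(S)$, we have $\ell_1(x)=x\,r(S)$. Thus $\phi$ agrees with $\ell_1$ at $0$ and at $1$. Concavity and $\phi\le\ell_1$ give agreement on all of $[0,1]$.

For $n<j$, the affine function $\ell_n-\ell_j$ is nonpositive at $n$ and nonnegative at $j$. So $\ell_n\ge\ell_j$ on $[j,\infty)$ and $\ell_j\ge\ell_n$ on $[0,n]$. This proves the claim about the minimizer. ∎

*2) Upper bound in Theorem 1.* By Lemma 1 there is a nonnegative measure $\nu$ on $[1,\infty]$ such that
$$\phi(x)=\int\min\{x,b\}\,\nu(db).$$
It is determined by setting $\nu((x,\infty])$ equal to the right derivative of $\phi$ at $x$. In particular,
$$W_0(S,\tau)=\int\mathbb E\min\{N_\tau,b\}\,\nu(db).$$

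Suppose the first request leaves lifetime $t$. The total request number is then $1+N_t$, independent of the locations and thresholds. By Lemma 1, Algorithm 1 costs at most $\mathbb E\,\ell_n(1+N_t)=\phi(1+t)$. Therefore
$$
J(S,\tau)\le\int h_b(\tau)\,\nu(db),\qquad h_b(\tau)=\int_0^\tau e^{-(\tau-t)}\min\{1+t,b\}\,dt .
$$
Integration gives $h_b(\tau)=b-e^{b-1-\tau}$ for $b\le\tau+1$, and $h_b(\tau)=\tau$ for $b\ge\tau+1$. Since $\mathbb E\min\{N_\tau,b\}$ is nondecreasing in $b$,
$$h_b(\tau)\le\beta(\tau)\,\mathbb E\min\{N_\tau,b\}\qquad\text{for all }b\in[1,\infty].$$
This proves $J\le\beta W_0$. The other two inequalities follow from (2) and the optimality of $W$.

*3) Equality.* Take one node with $p_1=1$, $X_0=1$ and $X_1=b$. While it is empty, $V_n=\min\{n,b\}$, and $W$ is the unique continuous solution of
$$W(\tau)=\int_0^\tau e^{-(\tau-t)}\min\{b,1+W(t)\}\,dt .$$
We have $h_b(t)=t$ for $t\le b-1$ and $h_b(t)\ge b-1$ afterwards. So $\min\{b,1+h_b(t)\}=\min\{b,1+t\}$, and $W=h_b$. Now choose the maximizing $b$.

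*4) Estimates.* For $\tau<1$ we have $\beta(\tau)\le\tau/(1-e^{-\tau})\le2$. For $\tau\ge1$, use
$$h_b(\tau)\le\min\{\tau,b\},\qquad \min\{N_\tau,b\}\ge\min\{1,b/\tau\}\min\{N_\tau,\tau\}$$
for an upper bound, and $b=\tau$ for a lower bound. This gives
$$
\frac{\tau-1/e}{\tau-\frac12\mathbb E|N_\tau-\tau|}\le\beta(\tau)\le\frac{\tau}{\tau-\frac12\mathbb E|N_\tau-\tau|}.
$$
Both claims follow from $\mathbb E|N_\tau-\tau|\le\sqrt\tau$ and $\mathbb E|N_\tau-\tau|\sim\sqrt{2\tau/\pi}$. ∎

## Appendix B: Proof of Proposition 1

The notation of this appendix is local. Fix $q>2$ and a small $\epsilon>0$. Take $m$ nodes, lifetime $\Lambda=(1-\epsilon)m$, and
$$p_i=1/m,\qquad t_i=(i/m)^{1/q},\qquad X_i=3+\tfrac q{q+1}\,m\,t_i^{q+1}.$$
Let $G(u)=u^{q+1}/(q+1)$. Choosing level $X_i$ and then serving $n=um$ requests passively costs
$$
H_i(n)=X_i+n(1-i/m)=3+n-m\big[G(t_i)+G'(t_i)(u-t_i)\big].
$$
Put $H=\min_iH_i$. Away from zero the points $t_i$ have spacing $O(1/m)$, so
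$$
H(n)=3+n-mG(u)+O(1/m)\qquad\text{for }\epsilon/2\le u\le1.\tag{6}
$$

Consider a request at which all nodes are empty, and write $N=N_\tau$. The passive level has value at most $1+\mathbb EH((N-1)^+)$. By (1), level $X_i$ has value at least
$$\mathbb E\min\{H_i(N),\,X_i-1+H(N)\},$$
where the second term covers any later filling of nodes. The value of $X_i$ thus exceeds the passive value by at least
$$
\mathbb E\min\{H_i(N)-H(N),\,X_i-1\}-\mathbb E\big[1+H((N-1)^+)-H(N)\big].\tag{7}
$$

We claim that for large $m$, (7) is positive for all $i$ and all $\tau\in[\epsilon m,\Lambda]$. Otherwise there is a sequence of counterexamples along which
$$\tau/m\to s\in[\epsilon,1-\epsilon],\qquad \sqrt m\,(t_i-\tau/m)\to\theta\in[-\infty,\infty].$$
The second integrand in (7) lies in $[0,1]$, and by (6) its mean tends to $s^q$. For the first term there are two cases.

- If $\theta$ is finite, then $X_i\to\infty$. By (6), $H_i(N)-H(N)$ converges in law to $\frac q2s^{q-1}(\sqrt sZ-\theta)^2$, with $Z$ standard normal. Fatou's lemma gives a lower limit of at least $\frac q2s^q>s^q$.
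- If $\theta$ is infinite, then $H_i(N)-H(N)\to\infty$ in probability. Since $X_i-1\ge2$, the lower limit is at least $2>s^q$.

Both cases give a contradiction. The policy is therefore passive until $\tau=\epsilon m$, and it pays at least $(1-2\epsilon)m$ in expectation. Filling every node at the first request costs at most $3+qm/(q+1)$. Let $m\to\infty$, then $\epsilon\downarrow0$ and $q\downarrow2$. ∎

## Appendix C: Proof of Lemma 2

The variable $u=N_\tau/\Lambda$ has mean $s$ and variance at most $1/\Lambda$. Outside $I$ it satisfies $|u-s|\ge0.01$, so
$$
\mathbb E\big[(1+(u-s)^2)\mathbf 1\{u\notin I\}\big]=O(1/\Lambda).\tag{8}
$$

*1) A pathwise bound.* Write $y=vM$ with $v\ge1$. Fix $n=u\Lambda$ with $u\in I$, and run an optimal $n$-stage policy from $S^y$. By (1),
$$y+V_n(S^y)\ge\mathbb E\,\Gamma,\qquad \Gamma=y+\text{later surcharges}+n\,r(\text{final state})\ge0 .$$
By (5), all $n$ requests are regular with probability at least $1-2\Lambda^{-2}$. We work on that event. The hot node is now full, so every later miss has $X_0\le1$.

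Counting the current action, let $j_1$ actions have level in $[M,2M)$ and let $j_2$ have level at least $2M$. Let $\Sigma M$ be the sum of these levels and $v^*M$ the largest. If $v^*\ge5$ or $j_1+j_2\ge5$, then $\Gamma\ge5M-5$.

Suppose neither holds. Let $j_0$ actions have level in $[2,M)$, and note that levels below $2$ fill nothing. By regularity, the final fraction of empty clock nodes is at least
$$z\,2^{-j_1}3^{-j_2}-4\varepsilon-4j_0/\Lambda .$$
The last term lowers $nr$ by at most $20u\delta j_0\le j_0$. This is covered by the surcharges of those $j_0$ actions, each of which is at least $1$. With $\xi=5uz\in[4.8,5.1]$, we obtain
$$
\Gamma\ge M(Q-21\varepsilon)-5,\qquad Q=\Sigma+uF(v^*)+\xi\,2^{-j_1}3^{-j_2}.\tag{9}
$$
In the excluded case, the inequality in (9) holds with $Q=5$.

*2) Mixing the plans is costly.* By (4), $|A-B|\le0.02$ on $I$. Also $A\le4.3$ there, so $Q\ge A(u)+0.1$ in the excluded case. Three cases remain.

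- If $j_2=0$, then $Q\ge j_1+u+\xi2^{-j_1}\ge A(u)$. Indeed, for $4\le\xi\le8$ the integer minimizer is $j_1=2$.
- If $(j_1,j_2)=(0,1)$, the current action is the only large one. Then $Q=v+uF(v)+\frac53zu$.
- If $j_2\ge1$ and $j_1+j_2\ge2$, then (3) gives
$$Q\ge g(u)+j_1+2(j_2-1)+\xi2^{-j_1}3^{-j_2}\ge g(u)+\min\{1+\xi/6,\,2\}.$$
Since $\xi\le5.1$, this is at least $B(u)+0.15\ge A(u)+0.1$.

*3) An affine minorant.* We find an affine function $\ell$, depending on $v$ but not on $n$, with $\ell(s)\ge\mu$ and $Q\ge\ell(u)$.

If $v<2$, the second case cannot occur, and we take $\ell=A$.

If $v\ge2$, the first case cannot occur, and we take
$$\ell(u)=B(s)+(u-s)\big(F(v)+\tfrac53z\big).$$
By (3) at the point $s$, we have $\ell(u)\le v+uF(v)+\frac53zu$. Moreover, on $I$,
$$\ell(u)-A(u)\le0.02+|u-s|\,\big|F(v)-1+\tfrac5{12}z\big|\le0.05 .$$
So $Q\ge\ell(u)$ in every possible case.

It follows that $y+V_n(S^y)\ge M\ell(u)-O(M\varepsilon+1)$ for $u\in I$. Now average over $n=N_\tau$. The coefficients of $\ell$ are bounded, so (8) gives
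$$y+W_0(S^y,\tau)\ge M\ell(s)-O(M\varepsilon+1).\qquad∎$$

## Appendix D: Proof of Lemma 3

The passive level is at most $2$. To bound $W_k$, we exhibit a strategy for the informed BS. It serves the next $k$ requests passively, at cost at most $2k$. It then knows $u=N_\tau/\Lambda$.

If $u\notin I$, it stays passive. By (8) this contributes at most $\mathbb E[2N_\tau\mathbf 1\{u\notin I\}]=O(1)$.

If $u\in I$, it runs the plan with the smaller of $A(u)$ and $B(u)$. It makes the one or two large multicasts at the next uncovered requests and is otherwise passive. Waiting for those requests costs $O(1)$ in expectation, because $p_0\ge2/5$.

Either plan fills the hot node. Plan A leaves an expected clock fraction of at most $z/4$. Plan B leaves an expected clock fraction of at most $z/3$ and a ladder fraction of at most $g'(u)+1/m$. Passive service of uncovered users costs $O(1)$ in total. The expected cost given $u$ is thus at most
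$$M\min\{A(u),B(u)\}+O(\kappa).$$

Put $d=e^{s-1}-z$ and $Y=e^{s-1}(u-s)$. By convexity, $e^{u-1}-z\ge d+Y$. Then (4) gives
$$
\min\{A(u),B(u)\}\le A(u)-\tfrac5{12}s\,(d+Y)^++|u-s|\,|d+Y| .
$$
The last term has mean $O(1/\Lambda)$, since $|d|\le\Lambda^{-1/2}$. Also $\mu=A(s)-\frac5{12}s\,d^+$. Using (8), we get
$$
y+W_k(S^y,\tau)\le M\mu-\tfrac5{12}sM\big[\mathbb E(d+Y)^+-d^+\big]+O(\kappa).
$$

Since $\mathbb EY=0$, the bracket equals $\mathbb E(Y-|d|)^+$ or $\mathbb E(-Y-|d|)^+$, according to the sign of $d$. The variable $\sqrt\Lambda\,Y$ is a standardized Poisson variable multiplied by $e^{s-1}\sqrt s\ge0.98$. By the central limit theorem, for large $\Lambda$ each of the events $\pm Y\ge2\Lambda^{-1/2}$ has probability at least $1/100$.

The bracket is therefore at least $1/(100\sqrt\Lambda)$. The lemma follows from $\frac5{12}\cdot\frac{0.99}{100}>\frac1{250}$ and $M/\sqrt\Lambda=K\kappa$. ∎

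## Appendix E: Proof of Theorem 2

*1) Every depth-$k$ policy is passive at a balanced request.* Only misses need attention. Let $U$ be the function that the policy uses. By (2), $W_0\le U\le W_k$. By Lemmas 2 and 3, the value of any level $y\ge M$ exceeds the passive value by at least
$$
\kappa\left[\frac K{250}-O\!\left(\frac K{\sqrt{\ln\Lambda}}\right)-O(1)\right].
$$
Since $\Lambda\ge(100K)^2$, we can fix $K$ so large that this is positive and all earlier requirements on $\Lambda$ hold.

A level below $M$ leads to a different state from the passive level only if $X_0\le1$ and $y\ge2$. Such a level has surcharge at least $1$, and it fills a set $D$ of at most $4m/\Lambda$ clock nodes. For every $j$,
$$
W_j(S,\tau)\le W_j(S\setminus D,\tau)+\tau\cdot5\delta|D|/m\le W_j(S\setminus D,\tau)+0.2 .
$$
To see the first inequality, start from $S$, imitate the optimal strategy for $S\setminus D$, and serve the misses from regions in $D$ at level $1$. That level fills no node, so the two states always agree outside $D$.

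The same inequality holds for $U$, so the surcharge is not recovered. The passive level is therefore the unique minimizer.

*2) Passive service keeps the requests balanced.* Run the always-passive policy, and let $z_t$ be its fraction of empty clock nodes at elapsed time $t$. The hot node and the ladder nodes stay empty.

Only hot requests fill clock nodes, and each empty clock node is filled at rate $\frac12\cdot\frac2\Lambda=\frac1\Lambda$. Hence $e^{t/\Lambda}z_t$ is a martingale with mean one. Two given clock nodes are both empty with probability $\exp(-2t/\Lambda+2t/\Lambda^2)$. At $t=\Lambda/100$ this gives
$$
\operatorname{Var}\big(e^{t/\Lambda}z_t\big)\le\frac{e^{t/\Lambda}-1}{m}+e^{2t/\Lambda^2}-1\le\frac{0.04}{\Lambda}.
$$
By Doob's maximal inequality, with probability at least $0.96$,
$$|z_t-e^{-t/\Lambda}|\le\Lambda^{-1/2}\qquad\text{for all }t\le\Lambda/100 .$$

By (5), all requests in this interval are regular with probability at least $1-\Lambda^{-2}$. The number of hot requests in it is Poisson with mean $\Lambda/200$, and is at least $\Lambda/400$ with probability $1-O(1/\Lambda)$. The three events hold together with probability at least $1/2$.

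*3) Comparison of costs.* On that intersection, every request of the passive run in the interval is balanced. Run a depth-$k$ policy on the same requests. By part 1 and induction over the requests, it agrees with the passive run throughout the interval. It pays $2$ for each hot request, so its expected cost is at least $\Lambda/400$.

Choosing level $5M$ at the first miss fills every node. Hence $W(S_0,\Lambda)\le5M+1\le6M$, and the ratio is at least
$$\frac{\Lambda}{2400M}=\frac{\sqrt\Lambda}{2400K\kappa}.$$
The network has $2m+1$ nodes and $p_0\ge0.44$. This proves the theorem with $c=1/(2400K)$ when $\delta\le1/100$.

If $\delta>1/100$, then $c\sqrt\Lambda/\kappa<1$. Any one-node network with constant thresholds and $p_0\ge2/5$ then suffices. ∎

## Appendix F: Proofs of Lemma 4 and Theorem 3

*1) Proof of Lemma 4.* Starting from $S'$, simulate a virtual system that starts from $S$ and follows an optimal $n$-stage policy. Advance it by one stage at each real request with $L=0$. For that stage, use the real node thresholds and a fresh independent copy of $(L,X_0)$. The real BS transmits at the larger of its own $X_0$ and the virtual level. It serves all other requests passively.

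The real empty set is always contained in the virtual one. The virtual inputs have the correct law and are independent of the real sequence of regions. The real surcharges are at most the virtual levels, so their expected total is at most $V_n(S)$.

Let $S^{(j)}$ be the virtual state after $j$ stages. On average at most $1/p_0$ real requests arrive while the virtual system is at that stage. The passive costs of the $n$ real requests therefore total at most
$$\frac1{p_0}\sum_{j=0}^{n-1}\mathbb E\,r(S^{(j)})\le\frac{V_n(S)}{p_0}.\qquad∎$$

*2) Proof of Theorem 3.* Let $(S_b,\tau_b)$ be the state and remaining lifetime after $b$ complete blocks. Set $\tau_b=0$ if the lifetime ends earlier. Let $C_b$ be the cost of the following block, and put $\theta(\tau)=\min\{1,\tau^{-1/2}\}$.

Within a block, Algorithm 2 attains the minima that define $W_{k+1}$. By (2) and Theorem 1,
$$
\mathbb E\big[C_b+W_0(S_{b+1},\tau_{b+1})\,\big|\,S_b,\tau_b\big]=W_{k+1}(S_b,\tau_b)\le(1+\theta(\tau_b))\,W_0(S_b,\tau_b).
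$$
Lemma 4 and the monotonicity of $V_n$ in $n$ give
$$W_0(S_b,\tau_b)\le(1+1/p_0)\,W_0(S_0,\Lambda).$$
Summing over the blocks, we obtain
$$
\mathbb E[\text{cost}]\le W_0(S_0,\Lambda)\Big[1+\Big(1+\frac1{p_0}\Big)\,\mathbb E\sum_{b:\,\tau_b>0}\theta(\tau_b)\Big].
$$

The function $\theta$ is nonincreasing. For a complete block, $\theta(\tau_b)$ is therefore at most the average of $\theta$ over the remaining lifetimes at its $k+1$ requests. The one incomplete block contributes at most $1$. Thus
$$
\mathbb E\sum_{b:\,\tau_b>0}\theta(\tau_b)\le1+\frac1{k+1}\int_0^\Lambda\theta(t)\,dt\le1+\frac{2\sqrt\Lambda}{k+1}.
$$
Since $W_0\le W$, the theorem follows. ∎
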